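# Crossing the Bridge: A Short Self-Contained Proof of the Bridge Criterion, and Its Converse

Claude

*Autonomous unpublished manuscript*

```
start time      r0 ------------> r ------> t
trajectory      z  ------------> z_r ----> Φ(z)     velocity  v
predicted end   X_u(z,r0,t) ---> g(r) ---> Φ(z)     velocity -R
```

Figure 1. **The curve behind the criterion.** As the start time advances, the predicted endpoint moves from the learned jump to the true one. Its displacement is the error, and the mean of its weighted energy is the training residual on the row.

## Abstract

The bridge criterion of Yang et al. bounds the mean-square error of a learned jump by its self-consistency residual, with a constant $C_\pi$ set by the time sampler. We prove the full criterion from the definitions. The same chain rule gives the error identity and shows that the flow transports the marginals, so no partial differential equation has to be solved and the data may be singular. The central calculation is the known one. We did not find a strictly simpler replacement for it, and our savings are limited to its prerequisites. We also prove a converse: $C_\pi$ is the best constant for every sampler, and no finite constant works when $C_\pi=\infty$.

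## 1. Introduction

Consistency models [3] and mean flows [2] replace the integration of a flow by a learned jump. Training acts on a local residual, while sampling depends on the error of the whole jump. The main theorem of Yang et al. [1, Thm. 2], the *bridge criterion*, relates the two. It expresses the error as an integral of the residual and bounds it in terms of the time sampler.

Their paper outlines the argument and defers the proof and the assumptions on the flow to an unreleased supplement. Close variants have been proved elsewhere [4–7]. The shortest known route differentiates the predicted endpoint along a trajectory (Fig. 1), applies Cauchy–Schwarz, and uses the fact that the flow transports the marginals.

We sought a strictly simpler proof and fall short of that aim, since the first two steps remain in ours. What we obtain is the following.

▷ **Proof.** The criterion takes one paragraph (Thm. 2), and the transport of marginals follows from the same chain rule (Lem. 1). So does the other theorem of [1] (Thm. 1). No result of [1] is used.

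▷ **Scope.** Boundedness of the learned field is weakened to a limit along trajectories, and the true map onto the data need not be continuous.

▷ **Converse.** The constant is optimal for every sampler (Thm. 3). A sampler can cover a row without gaps and still give no bound (Cor. 1).

## 2. Related work

**Residual bounds for flow maps.** Boffi et al. [4, Prop. 3.10] and Rapakoulias et al. [5, Thm. 1] bound the squared Wasserstein error by an unweighted residual with constant $\exp(1)$. Luan et al. [6, Thm. 3] prove the error identity, which they attribute to FlowConsist (Zhang et al., 2026). Ruscio et al. [7, Eq. (25)] obtain the unweighted bound with constant $1$. Their argument and the outline in [1] are the closest to ours. The underlying idea is that of the Alekseev–Gröbner formula, which Benton et al. [9] apply to flow matching.

**Transport of marginals.** This fact is usually deduced from uniqueness for the continuity equation [10]. Our Lem. 1 is the classical duality proof of that uniqueness [11, §8.1], applied directly to the interpolant.

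**Limits of residual control.** Yang et al. announce that a gap in the row allows arbitrary errors at arbitrarily small residual [1, §3.3]. Wang et al. [8, Prop. 6.3(ii)] show that averaging over end times can hide the error at one end time. Our Thm. 3 gives the exact constant for an arbitrary sampler. It reduces to a classical extremal problem, familiar from Kolmogorov's interpolation formula [13] and weighted Hardy inequalities [14].

## 3. Analysis

### 3.1. The flow and its marginals

Let $x_0,x_1$ be random vectors in $\mathbb R^d$ with finite second moments. The interpolant $I_r=(1-r)x_0+rx_1$ has law $p_r$, and its marginal velocity is $v(z,r)=\mathbb E[x_1-x_0\mid I_r=z]$. A *trajectory* is a solution of $\dot z_r=v(z_r,r)$. We assume:

**(A)** Both $v$ and $\partial_zv$ are continuous on $\mathbb R^d\times[0,1)$, and every trajectory exists throughout $[0,1)$.

Write $\Phi_{r\to s}(z_r)=z_s$, where $z_1=\lim_{s\uparrow1}z_s$ whenever this limit exists.

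For example, (A) holds for a standard Gaussian source and independent bounded data. In that case $v=(\mathbb E[x_1\mid I_r=z]-z)/(1-r)$, and the conditional mean is smooth and bounded.

**Lemma 1 (Transport).** *Let $0\le a<s\le1$. Then $\Phi_{a\to s}$ is defined $p_a$-almost everywhere and pushes $p_a$ forward to $p_s$.*

All proofs are given in §S1 and §S2.

### 3.2. The residual as a velocity

For a $C^1$ function $F(z,r)$, put $\mathcal DF=\partial_rF+\partial_zF\,v$. Along a trajectory, the chain rule reads

$$\frac{d}{dr}F(z_r,r)=\mathcal DF(z_r,r).\tag{1}$$

A field $u(z,r,t)$ has the jump and the residual

$$X_u=z+(t-r)u,\qquad R=u-v-(t-r)\mathcal Du,$$

with $R=u-v$ when $r=t$. For a fixed end time $t$, the product rule gives

$$\mathcal DX_u=v-u+(t-r)\mathcal Du=-R.\tag{2}$$

The case $R=0$ is [1, Thm. 1].

**Theorem 1 (Zero residual).** *Let $a<b<t$. If $t=1$, assume (A) on the closed interval $[0,1]$. The residual of a $C^1$ field vanishes for all $z$ and all $r\in[a,b]$ exactly when one map $G$ satisfies $X_u(\cdot,r,t)=G\circ\Phi_{r\to t}$ for these $r$. Any $C^1$ map can occur as $G$. If $u$ is bounded and its residual vanishes on all of $[a,t)$, then $G$ is the identity.*

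Some extra assumption at $t=1$ is needed. If $x_1=0$ and the source is Gaussian, then $\Phi_{r\to1}\equiv0$, yet the non-constant jump $z/(1-r)$ has zero residual. The next theorem needs no such assumption.

### 3.3. Error bound

**Definition 1.** A *time sampler* is a probability measure $\pi$ on $\mathcal T=\{(r,s):0\le r\le s\le1\}$. For $r_0<t$, let $\ell$ be length measure on the *bridge* $[r_0,t]\times\{t\}$. Take the Lebesgue decomposition $\pi=\pi_t\,\ell+\pi^\perp$, and set

$$C_\pi=\int_{r_0}^t\frac{dr}{\pi_t(r)},\qquad e^2=\mathbb E_{z\sim p_{r_0}}\|X_u(z,r_0,t)-\Phi_{r_0\to t}(z)\|^2 .$$

**Theorem 2 (Bridge criterion).** *Let $u(\cdot,\cdot,t)$ be $C^1$ on $\mathbb R^d\times[r_0,t)$. Suppose that it is bounded, or only that*

$$(t-r)\,u(z_r,r,t)\to0\quad\text{as }r\uparrow t\tag{3}$$

*along every trajectory that has a limit at $t$. Then, for each $z$ at which $\Phi_{r_0\to t}$ is defined, the trajectory with $z_{r_0}=z$ satisfies*

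$$X_u(z,r_0,t)-\Phi_{r_0\to t}(z)=\int_{r_0}^tR(z_r,r,t)\,dr.\tag{4}$$

*Moreover $W_2^2\big(X_u(\cdot,r_0,t)_\#p_{r_0},\,p_t\big)\le e^2$, and if $C_\pi<\infty$,*

$$e^2\le C_\pi\int_{r_0}^t\pi_t(r)\,\mathbb E_{p_r}\|R(\cdot,r,t)\|^2\,dr.\tag{5}$$

As in [1], the bound (5) asserts nothing when $C_\pi=\infty$. Condition (3) always holds for the true average velocity $u^*=(\Phi_{r\to t}(z)-z)/(t-r)$, which can be unbounded even for Gaussian data.

The integral in (4) is improper at $t$, and it must be read this way even for bounded fields. For $u=\sin((t-r)^{-2})$ in dimension one, the term $(t-r)\partial_ru=2(t-r)^{-2}\cos((t-r)^{-2})$ is not absolutely integrable.

The proof uses (A) only through (1) and the conclusion of Lem. 1. It therefore also applies under any other hypotheses that give a measurable flow with absolutely continuous trajectories and marginals $p_r$.

### 3.4. The best constant

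Let $\mathcal L(u)=\int\mathbb E_{p_r}\|R(\cdot,r,s)\|^2\,d\pi(r,s)$ be the mean-square residual over all training pairs. Unlike the integral in (5), it includes atoms and other rows. These do not improve the constant.

**Theorem 3 (Converse).** *Fix a sampler $\pi$, times $r_0<t$, and $0\le K<\infty$. The bound $e^2\le K\mathcal L(u)$ holds for all smooth bounded fields on $\mathbb R^d\times\mathcal T$ if and only if $K\ge C_\pi$.*

When $C_\pi=\infty$, the failure also occurs at small residual.

**Corollary 1 (An undetected shift).** *Assume (A) on $[0,1]$, and let $C_\pi=\infty$. For each unit vector $\xi$ and each $\delta>0$, some polynomial perturbation $u$ of $u^*$ has $\mathcal L(u)<\delta$ and $X_u(\cdot,r_0,t)=\Phi_{r_0\to t}+\xi$.*

For the one-step pair $(0,1)$, this covers $\pi_1(r)=2r$. It also covers every logit-normal density on the row $t=1$, since such a density is $o(r)$ at $0$. Both are positive throughout $(0,1)$. These statements concern what the residual certifies. They do not describe which field stop-gradient training selects.

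## 4. Comparison with known proofs

**Steps that are avoided.** The proof of the identity in [6] subtracts the true map and invokes its transport equation. Ours, like the outline in [1], uses the true map only as the endpoint of a curve. This matters for data on finitely many points, where $\Phi_{r\to1}$ cannot be continuous unless there is only one point. The proof of Lem. 1 needs no densities, no integration by parts and no uniqueness theorem for a partial differential equation.

**Steps that remain.** The derivative (2) and weighted Cauchy–Schwarz can each be recovered from the theorem. Differentiating (4) in the start time along a trajectory returns (2). Applying (5) to the fields of §S2 returns the scalar inequality (S1) with $K=C_\pi$. This suggests that little is left to remove, but it is not a lower bound on the length of a proof.

## 5. Conclusion

The bridge criterion compares the displacement of a curve with its weighted energy. The chain rule that identifies the velocity of this curve also shows that the flow has the right marginals, which makes the known calculation a self-contained proof. The resulting constant is exact: the mean-square residual bounds the error of a jump over all smooth bounded fields precisely when $C_\pi$ is finite.

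## Supplementary material

Besides elementary calculus and measure theory, we use one theorem on ordinary differential equations [12, Ch. V, Thm. 3.1]. If $v$ and $\partial_zv$ are continuous on an open set, then solutions of $\dot z=v(z,r)$ are unique and are jointly $C^1$ in the initial point, the initial time and the current time. At a closed end of the time interval, we apply it after extending $v$ as a constant in time.

### S1. Proof of the criterion

**Proof of Lemma 1.** First let $s<1$. For $f\in C_c^1(\mathbb R^d)$, put $F(z,r)=f(\Phi_{r\to s}(z))$ on $\mathbb R^d\times[a,s]$. This function is constant along trajectories, so $\mathcal DF=0$ by (1). It vanishes outside the compact set $\{(\Phi_{s\to r}(y),r):y\in\operatorname{supp}f,\ a\le r\le s\}$, so its derivatives are bounded. We may therefore differentiate under the expectation and condition on $I_r$:

$$\frac d{dr}\mathbb E F(I_r,r)=\mathbb E\big[\partial_rF(I_r,r)+\partial_zF(I_r,r)(x_1-x_0)\big]=\mathbb E\,\mathcal DF(I_r,r)=0.$$

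Hence $\mathbb Ef(\Phi_{a\to s}(I_a))=\mathbb Ef(I_s)$ for all such $f$, which is the claim.

For $s=1$, let $z_a\sim p_a$. The first case and conditional Jensen give $\mathbb E\int_a^1\|v(z_r,r)\|\,dr\le\mathbb E\|x_1-x_0\|<\infty$. So almost every trajectory has finite length and converges. The law of its limit is the weak limit of $p_r$, which is $p_1$. ∎

**Proof of Theorem 1.** By (1) and (2), the residual vanishes exactly when $X_u$ is constant along each trajectory over $[a,b]$. Trajectories correspond one-to-one to their positions $z_t$, so this constant has the form $G(z_t)$. A given $C^1$ map $G$ is realized by $u=(G(\Phi_{r\to t}(z))-z)/(t-r)$. In the last case, $G(z_t)=z_r+(t-r)u(z_r,r,t)\to z_t$ as $r\uparrow t$. ∎

**Proof of Theorem 2.** The curve $g(r)=z_r+(t-r)u(z_r,r,t)$ starts at $X_u(z,r_0,t)$, tends to $z_t$ by (3), and has velocity $-R(z_r,r,t)$ by (1) and (2). This proves (4). Now draw $z\sim p_{r_0}$, so that $z_r\sim p_r$ by Lem. 1. The two ends of $g$ couple $X_u(\cdot,r_0,t)_\#p_{r_0}$ with $p_t$, whence $W_2^2\le e^2$. If $C_\pi<\infty$, then $\pi_t>0$ almost everywhere, and Cauchy–Schwarz gives

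$$\|g(r_0)-z_t\|^2\le\Big(\int_{r_0}^t\|g'(r)\|\,dr\Big)^2\le C_\pi\int_{r_0}^t\pi_t(r)\,\|R(z_r,r,t)\|^2\,dr.$$

Taking expectations and applying Tonelli's theorem gives (5). ∎

### S2. Proof of the converse

**Proof of Theorem 3.** If $K\ge C_\pi$, the bound follows from (5), because $\pi\ge\pi_t\,\ell$.

Conversely, suppose that the bound holds. For a real polynomial $h(r,s)$, define the polynomial

$$w(r,s)=\int_0^1h(r+\theta(s-r),s)\,d\theta .$$

Then $(s-r)w=\int_r^sh(\tau,s)\,d\tau$, and differentiating in $r$ gives $w-(s-r)\partial_rw=h$. For a unit vector $\xi$ and $\lambda>0$, the field $u=\lambda w\xi$ is smooth and bounded, and

$$R=\lambda h\xi-v,\qquad X_u(z,r_0,t)-\Phi_{r_0\to t}(z)=\lambda\xi\int h\,d\ell+z-\Phi_{r_0\to t}(z).$$

The terms without $\lambda$ are square-integrable, by Lem. 1 and the bound $\mathbb E_{p_r}\|v\|^2\le\mathbb E\|x_1-x_0\|^2$. Divide $e^2\le K\mathcal L(u)$ by $\lambda^2$ and let $\lambda\to\infty$ to obtain

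$$\Big(\int h\,d\ell\Big)^2\le K\int h^2\,d\pi.\tag{S1}$$

Since $\pi+\ell$ is a finite measure on a compact set, polynomials are dense in $L^2(\pi+\ell)$. Both sides of (S1) are continuous in that norm, so (S1) holds for every bounded Borel $h$.

Choose a Borel subset $B$ of the bridge with full $\ell$-measure and $\pi^\perp(B)=0$. For $\varepsilon>0$, take $h=\mathbf 1_B/(\pi_t+\varepsilon)$. Then

$$c_\varepsilon:=\int h\,d\ell=\int_{r_0}^t\frac{dr}{\pi_t+\varepsilon}\in(0,\infty),\qquad\int h^2\,d\pi=\int_{r_0}^t\frac{\pi_t\,dr}{(\pi_t+\varepsilon)^2}\le c_\varepsilon .$$

Thus (S1) gives $c_\varepsilon\le K$. As $\varepsilon\downarrow0$, monotone convergence gives $C_\pi\le K$. ∎

**Proof of Corollary 1.** We have just shown that (S1) for all polynomials implies $C_\pi\le K$. Since $C_\pi=\infty$, some polynomial $h$ violates (S1) with $K=1/\delta$. Rescale it so that $\int h\,d\ell=1$, which gives $\int h^2\,d\pi<\delta$.

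The field $u^*$, extended by $v$ on the diagonal, has zero residual by (1) and (2). With $w$ as above, $u=u^*+w\xi$ therefore has residual $h\xi$, and its jump from $r_0$ to $t$ is $\Phi_{r_0\to t}+\xi$. ∎
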